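\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\okp}{\texttt{OKP}}
\newcommand{\mkp}{\texttt{MOKP}}
\newcommand{\osc}{\texttt{OSC}}
\newcommand{\reg}{{\sf Regret}}
\newcommand{\opt}{{\sf OPT}}
\newcommand{\alg}{{\sf ALG}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}

\title{A Dichotomy for Data-driven Competitive Threshold Algorithms\\ in Multi-resource Online Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data-driven competitive algorithm uses past instances to choose among online algorithms that all have a worst-case guarantee. We determine when this choice can be learned for threshold algorithms in online knapsack problems with $d$ resources and indivisible items of size at most $w$. The threshold functions are convex, with slopes in a fixed positive range. The problems are those whose requests may be placed on any resources, rescaled, and linearly repriced.

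The answer depends only on the directions in which a request's demand can switch as prices change. Suppose every such direction is parallel to some $e_j$ or $e_j\pm e_k$, as for matching and gross substitutes. Then every class of these algorithms can be learned to normalized regret $\epsilon$ on adversarial instances, once $1/w$ and the number $M$ of instances exceed a polynomial in $d$ and $1/\epsilon$. No dispersion assumption is needed, although the learner is not computationally efficient. If any other direction occurs and the range of values is large enough, then every learner loses a constant fraction of the value unless both $M$ and $1/w$ are exponential in $d$. This holds even for i.i.d.\ instances and competitive algorithms close to the standard exponential one.
\end{abstract}

\section{Introduction}

Online algorithms that allocate scarce resources are asked to do two things. They should be safe on every input, and they should do well on the inputs that occur. Competitive analysis addresses the first demand, very often through a \emph{threshold algorithm}: each resource has a price that rises with its utilization, and each request receives its best option at the current prices \cite{aap,bn,zcl}. The second demand suggests fitting the threshold functions to historical data.

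Zeynali, Sun, Hajiesmaili and Wierman \cite{zshw} proposed a way to meet both. They call an algorithm \emph{$\phi$-degraded} if its competitive ratio is at most $\phi$ times that of a baseline, and they learn within a class of $\phi$-degraded algorithms. Sun et al.\ \cite{sun} carried this approach to multiple and multi-dimensional knapsacks with departures. Safety is then automatic, but it is not clear that the learning succeeds. Reward is a discontinuous function of the thresholds, and one changed decision alters the state in which all later decisions are made. For this reason, \cite{zshw} proves a regret bound only for one-way trading. It leaves knapsack and set cover open, and suggests verifying the \emph{dispersion} condition of \cite{bdv} in particular applications.

We ask for which allocation problems the approach works with no such assumption on the data. More formally, there are $d$ resources, items have size at most $w$, and a learner faces $M$ instances in turn. It should earn almost as much as the best member of a policy class. The class may contain all $\phi$-degraded algorithms whose threshold functions are convex with slopes in a fixed positive range, with a separate function for each resource. We normalize the regret by $M$ times the natural upper bound on the value of an instance.

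The answer is geometric. As prices move, the best option of a request switches from one bundle of resources to another. Call the vectors $\pm e_j$ and $\pm e_j\pm e_k$ ($j\ne k$) \emph{roots}; they form the root system $B_d$. A \emph{root problem} is one in which every elementary switch is parallel to a root.

\paragraph{Summary of contributions.}
As a warm-up, we show that the reward of the single-knapsack class of \cite{zshw} has only jumps of the size of one item (Section~\ref{sec:warm}). We then turn to many resources (Section~\ref{sec:mkp}). Our main result (Section~\ref{sec:learn}) classifies all problems that contain the single knapsack and whose requests may be placed on any resources, rescaled, and linearly repriced.
\begin{itemize}
\item For a root problem, every policy class of the above kind can be learned with normalized regret $O(d/\sqrt M+d^2w)$, where the constant depends on the range of slopes. The instances are adversarial and of any length. The learner runs only members of the class, so it keeps their guarantee on each instance.
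\item For every other problem, if $d$ and the range of values are large enough and $w$ is below a constant, the normalized regret is $\Omega(1)$ unless both $M$ and $1/w$ are $2^{\Omega(d)}$. This holds on i.i.d.\ instances, in any fixed neighborhood of the standard exponential threshold, and for learners that may run any online algorithm. On adversarial instances, even the single rate parameter of the exponential threshold cannot be learned, for any $M$, unless $1/w$ is exponential.
\end{itemize}
We also show that $M,1/w=2^{O(d)}$ always suffice for any fixed accuracy, so the exponential scale is the right one. The same estimate gives $O(\sqrt M)$ regret, with polynomial dependence on the set system, for a class of randomized set cover algorithms with continuous weight updates (Section~\ref{sec:osc}).

Two technical challenges arise. First, two runs with slightly different thresholds can be made to disagree on a great many items, so we must show that the disagreements cancel. We do this with a potential defined on signed sets of resources. Second, instability alone does not imply regret, because a learner need not imitate the unstable algorithm. We build, from any one non-root direction, instances on which a tiny change in the threshold becomes an advantage that no other online algorithm can recover.

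Finally, Section~\ref{sec:case} applies the classification to familiar models, including electric vehicle charging. Related work and proofs are in the appendices.

\section{Warm-up: The Single Knapsack Problem}\label{sec:warm}

In the online knapsack problem (\okp), items of weight at most $w$ and value density in $[L,U]$ arrive at a knapsack of unit capacity. Let $\gamma=U/L$. For infinitesimal items the optimal competitive ratio is $1+\ln\gamma$, and no randomized algorithm does better \cite{zcl}. With $T=1/(1+\ln\gamma)$, the policy class of \cite{zshw} uses the thresholds
\[
\Psi_\alpha(z)=\min\bigl\{U,\ \max\{L,\ Le^{\alpha(z/T-1)}\}\bigr\},\qquad \alpha>0.
\]
At utilization $z$, an item is admitted if its density is at least $\Psi_\alpha(z)$. To keep the packing feasible we also require $z\le1-w$. Let $R(\cI,\alpha)$ be the value collected on instance $\cI$.

\begin{thm}\label{thm:warm}
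For every instance and all $\alpha,\tilde\alpha>0$,
\[
|R(\cI,\alpha)-R(\cI,\tilde\alpha)|\le 2U\bigl(|1/\alpha-1/\tilde\alpha|+w\bigr).
\]
\end{thm}

The proof is in Appendix~\ref{app:warm}. A run that gets ahead charges more, which lets the other run catch up. The reward may have many discontinuities, but their net effect is small, and we never need to locate them. With several resources, catching up on one resource creates a gap on another. The question is whether the gap can grow as it moves.

\section{The Multi-resource Online Knapsack Problem}\label{sec:mkp}

In the multi-resource problem (\mkp) there are $d$ resources of unit capacity. Request $i\in[n]$ is a finite set of bundles $a\in\mathbb R^d_{\ge0}$ with values $v_i(a)$. It always contains the empty bundle, with $v_i(0)=0$. An online algorithm chooses one bundle $a_i$ when the request arrives. It maximizes $\sum_iv_i(a_i)$ subject to $\sum_ia_i\le\mathbf 1$. We use the usual assumptions of small items and bounded values.

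\begin{assum}\label{as:1}
Every entry of every bundle is at most $w$.
\end{assum}
\begin{assum}\label{as:2}
Every bundle satisfies $v_i(a)\ge L\|a\|_1$, and $v_i(a)\le Ua_j$ whenever $a_j>0$.
\end{assum}

In particular, no instance is worth more than $dU$.

A \emph{template} is a request on some finite number of resources. A \emph{copy} of it is obtained by mapping its resources injectively into $[d]$, multiplying all bundles by one positive constant and all values by another, and adding a linear function $\ip{\theta}{a}$ to the values. A \emph{problem} is any set of templates that includes a knapsack template, with bundles $\{0,e_1\}$. Its instances are the finite sequences of copies that satisfy Assumptions \ref{as:1} and~\ref{as:2}.

\subsection{A Competitive Policy Class for \mkp}

Fix $0<\sigma\le S$, put $\kappa=S/\sigma$, and assume $w\le U/S$. Let $\cC$ be the set of tuples $\Psi=(\Psi_1,\dots,\Psi_d)$ of convex functions $\Psi_j:[0,1]\to[0,U]$ with $\Psi_j(1)=U$ and all slopes in $[\sigma,S]$. Write $\|\Psi-\tilde\Psi\|=\max_{j,z}|\Psi_j(z)-\tilde\Psi_j(z)|$.

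A \emph{best response} at prices $p\in\mathbb R^d$ is a bundle that maximizes the surplus $v(a)-\ip pa$. The threshold algorithm for $\Psi$ starts at $z_0=0$ and treats request $i$ as follows.
\begin{enumerate}
\item Post $p_{i,j}=\Psi_j(z_{i-1,j})$ if $z_{i-1,j}\le1-w$, and $p_{i,j}=U+Sw$ otherwise.
\item Choose a best response $a_i$ at $p_i$, by any fixed tie-breaking rule, and set $z_i=z_{i-1}+a_i$.
\end{enumerate}
A resource priced above $U$ is never used, so the algorithm is feasible. We denote its reward by $R(\cI,\Psi)$. The standard analysis \cite{aap,bn}, repeated in Appendix~\ref{app:stab}, supplies many competitive members of $\cC$.

\begin{prop}\label{prop:cr}
Let $\Psi\in\cC$ satisfy $\Psi_j(0)=0$ and $\Psi_j'\le C(L+\Psi_j)$ almost everywhere for all $j$. Its competitive ratio is at most $1+2C+o(1)$ as $w\to0$, uniformly in $d$.
\end{prop}

The standard example is the exponential family
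\[
E_\alpha(z)=U\,\frac{e^{\alpha z}-1}{e^\alpha-1},\qquad\text{with baseline}\quad
\Psi^0(z)=E_{\alpha_0}(z)=L(e^{\alpha_0z}-1),\quad \alpha_0=\ln(\gamma+1).
\]
For $0<\xi\le1/10$, let $\cN_\xi$ consist of the convex functions with $\Psi(0)=0$ and $\Psi(1)=U$ whose slope is everywhere within a factor $1\pm\xi$ of the slope of $\Psi^0$. The same function is used on every resource. Then $\cN_\xi\subseteq\cC$ for $\sigma=L/2$ and $S=2(U+L)\alpha_0$. Proposition~\ref{prop:cr} applies with $C=11\alpha_0/9$, which gives a ratio of at most $3(1+\ln\gamma)$ for small $w$. Every problem contains \okp, so all members of $\cN_\xi$ are then $3$-degraded with respect to the best online algorithm.

\subsection{Root Problems and Stability}

Two distinct bundles $a,\tilde a$ of a request are \emph{adjacent} if, at some $p\in\mathbb R^d$, both are best responses and all best responses lie on the segment between them. The directions $a-\tilde a$ form the request's \emph{demand type}, in the sense of Baldwin and Klemperer \cite{bk}. A \emph{root request} is one for which all these directions are parallel to roots. Copies of a root request are root requests. A \emph{root problem} is one whose templates are all root requests.

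\begin{thm}\label{thm:stab}
Let $\Psi,\tilde\Psi\in\cC$ and $\epsilon_0=\|\Psi-\tilde\Psi\|/S+4w$. For every instance $\cI$,
\[
\frac{|R(\cI,\Psi)-R(\cI,\tilde\Psi)|}{dU}\le 8\sqrt{d\,\kappa^{d+1}\epsilon_0}.
\]
If $\cI$ consists of root requests, the left side is also at most $24\,d^2\kappa^2\epsilon_0$.
\end{thm}

The proof is in Appendix~\ref{app:stab}. For intuition, regard the utilization gap between the two runs on a resource as heat, and the price gap as temperature. Up to small errors, a root request can only remove heat or move it from a hotter resource to a colder one. A resource can also become hotter because its threshold steepens, but convexity limits the total effect of this. Any other direction can turn one unit of heat into more than one.

\section{The Online Set Cover Problem}\label{sec:osc}

In online set cover (\osc), a system of $m\ge3$ sets on $n\ge3$ elements is known. Some of the elements arrive, one at a time, and each must be covered on arrival. The cost is the number of sets bought. The algorithm of Alon et al.\ \cite{aaabn} is $O(\log m\log n)$-competitive, and \cite{zshw} tunes the factor by which it raises the weights of sets.

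\subsection{A Competitive Policy Class for \osc}

We use continuous weight updates and randomized rounding, as in \cite{bn}. Our class therefore differs from the deterministic one in \cite{zshw}. Fix $\phi\ge1$. Each set $s$ has an initial weight $\mu_s\ge m^{-2}$, with $\sum_s\mu_s\le1$, and a growth rate $\theta_s\in[1,\phi]$. Its weight is $x_s=\mu_se^{\theta_sy_s}$, where $y_s$ starts at $0$.

When an element arrives, the variables $y_s$ of the sets containing it rise at unit speed until the weights of those sets sum to at least $1$. Set $s$ is bought once $x_s$ exceeds its own independent exponential random variable of rate $\ln n$. If the element is still uncovered, the first set containing it is bought.

\begin{thm}\label{thm:osc}
Every algorithm in this class is $O(\phi\log m\log n)$-competitive. If two parameter vectors differ by at most $\zeta$ in each coordinate, their expected costs on any instance differ by at most $n^2m^{O(\phi m)}\sqrt\zeta$.
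\end{thm}

The proof (Appendix~\ref{app:osc}) treats the weights as prices. The constant is large, but only its logarithm will enter the regret.

\section{Data-driven Algorithm Selection as Online Learning}\label{sec:learn}

An adversary fixes instances $\cI_1,\dots,\cI_M$. In round $t$ the learner, knowing $\cI_1,\dots,\cI_{t-1}$, runs an online algorithm on $\cI_t$ and earns $R_t$. Its regret against a policy class $\cA$ is
\[
\reg_M(\cA)=\sup_{\Psi\in\cA}\sum_{t=1}^MR(\cI_t,\Psi)-\mathbb E\sum_{t=1}^MR_t .
\]
A learner is \emph{proper} if in each round it runs a member of $\cA$, possibly chosen at random. If $\cA$ is $\phi$-degraded, a proper learner keeps that guarantee on every instance. Our upper bounds use proper learners, and our lower bounds hold for all learners.

\begin{thm}\label{thm:upper}
For every root problem and every nonempty $\cA\subseteq\cC$, there is a proper learner with
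\[
\frac{\reg_M(\cA)}{dUM}=O\Bigl(d\sqrt{\kappa/M}+d^2\kappa^2w\Bigr)
\]
on every sequence of instances. The hidden constant is absolute.
\end{thm}

In particular, $\cA$ may be the set of all $\phi$-degraded members of $\cC$, so the designer need not select a parametric family.

\begin{thm}\label{thm:lower}
Fix a problem that is not a root problem. For every sufficiently large $\gamma$ and every $\xi\in(0,1/10]$, there is $c>0$ such that the following hold for all $d\ge1/c$, all $0<w\le c$, all $M$, and every learner.
\begin{enumerate}
\item[(a)] If $w\ge2^{-cd}$, some sequence of instances forces regret at least $c\,dUM$ against the one-parameter class $\{E_\alpha:E_\alpha\in\cN_\xi\}$.
\item[(b)] If $w\ge2^{-cd}$ or $M\le2^{cd}$, there is a distribution such that i.i.d.\ instances from it force expected regret at least $c\,dUM$ against $\cN_\xi$.
\end{enumerate}
\end{thm}

The hard instances (Appendix~\ref{app:lower}) have three parts. The first reads one fine detail of the threshold and records it as a tiny utilization gap. The second amplifies this gap to a constant on $\Omega(d)$ resources. The third offers valuable items that fill the space left by the benchmark. A learner that does not know the detail must leave either too much space or too little.

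Call a problem \emph{tunable} if for all $L,U,\sigma,S$ there is a polynomial $q$ with the following property. For all $d$, all $\epsilon>0$ and every nonempty $\cA\subseteq\cC$, some learner guarantees regret at most $\epsilon\,dUM$ whenever $M,1/w\ge q(d,1/\epsilon)$. The two theorems give the classification.

\begin{cor}\label{cor:main}
A problem is tunable if and only if it is a root problem.
\end{cor}

The last theorem shows that the exponential scale in Theorem~\ref{thm:lower} is correct. It also collects the bounds for parametric classes.

\begin{thm}\label{thm:general}
Let $B=8\sqrt{d\kappa^{d+1}}$. Proper learners achieve the following on every sequence of instances.
\begin{enumerate}
\item[(a)] For every problem and every nonempty $\cA\subseteq\cC$, the regret is $dUM\cdot O(\sqrt{dB/M}+B\sqrt w)$.
\item[(b)] If $\cA$ is also the image of a subset of $([0,1]^k,\ell_\infty)$ under an $S$-Lipschitz map, the regret is $dUM\cdot O(\sqrt{kd\log(2\kappa)/M}+B\sqrt w)$.
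\item[(c)] For the class of Section~\ref{sec:warm}, with any set of parameters $\alpha\ge\alpha_{\min}>0$, the regret is $O(U\sqrt{M\log(2+1/\alpha_{\min})}+UwM)$.
\item[(d)] For the class of Section~\ref{sec:osc}, the expected total cost exceeds that of the best member by $O(m^{3/2}\sqrt{(\phi m\log m+\log n)M})$.
\end{enumerate}
\end{thm}

Parts (b) and (c) give $O(\sqrt M)$ regret without dispersion in the limit $w\to0$, which is the regime of the competitive analysis in \cite{zshw}. Theorem~\ref{thm:lower}(a) shows that outside root problems this limit is reached only with exponentially small items. The upper bounds are proved in Appendix~\ref{app:upper}.

\section{Case Study}\label{sec:case}

We apply Corollary~\ref{cor:main} to some standard models. When values are linear in the bundle, or the bundles are affinely independent, the adjacent pairs are the edges of the convex hull of the bundles. This gives every row below except the one for gross substitutes, which is a known characterization \cite{fy,bk}. Knapsack requests are allowed in each model.

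\begin{center}
\begin{tabular}{lll}
\hline
Model & Directions & Tunable\\
\hline
Multiple knapsacks, one weight per item & $e_j,\ e_j-e_k$ & yes\\
Weighted $b$-matching, edge arrivals & $e_j+e_k$ & yes\\
Gross substitutes valuations & $e_j,\ e_j-e_k$ & yes\\
Multiple knapsacks, knapsack-dependent weights & includes $e_j-2e_k$ & no\\
Unequal amounts of two resources & includes $e_j+2e_k$ & no\\
Equal amounts of three resources & $e_j+e_k+e_l$ & no\\
\hline
\end{tabular}
\end{center}

Now consider electric vehicle charging, the application studied in \cite{zshw}. The resources are time slots. Suppose a rate limit makes a vehicle draw equal amounts in $k$ distinct slots out of those in which it is available, and let values be additive over slots.

If the charge is all-or-nothing, the edges of the hull either swap two slots or join a full schedule to the empty one. The problem is tunable for $k\le2$ and not for $k\ge3$. If the station may instead deliver any number of slots up to $k$, every edge adds, drops or swaps a slot, and the problem is tunable for every $k$. Thus permitting partial charges can decide whether the thresholds can be learned. The negative statement uses arbitrary sets of available slots, and we do not claim it when availability must be an interval.

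\section{Concluding Remarks}

For convex thresholds with slopes in a fixed positive range, the demand type of a packing problem decides whether competitive threshold algorithms can be tuned with polynomially many instances and inverse-polynomial item sizes. Our learners enumerate nets of the policy class, so the result concerns data and not running time. Efficient learners for root problems remain open. So do classifications for covering problems and for requests that can only be placed along a fixed network.

\appendix

\section{Related Work}

\subsection{Data-driven Algorithm Design}
Gupta and Roughgarden \cite{gr} cast algorithm selection as a learning problem. Discontinuous rewards can force linear regret through a binary search on the parameter \cite{gr,ck}, and we use this device in Theorem~\ref{thm:lower}(a). The general positive results assume dispersed discontinuities \cite{bdv}, or i.i.d.\ instances and a bound on the pseudo-dimension \cite{bddksv}. The closest works are \cite{zshw,sun}, which tune the rates of exponential thresholds under a competitive constraint. Theorem~\ref{thm:upper} covers an infinite-dimensional class on adversarial instances. We know of no earlier classification of the problems for which such a bound is possible.

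\subsection{Learning Posted Prices}
Hsu et al.\ \cite{hsu} study how static prices generalize from a sample of buyers. Teng and Wang \cite{tw} learn static and anonymous prices for independent requests. Jin et al.\ \cite{jkms} show, for one item and correlated buyers, that the sample complexity of time-dependent prices grows with the number of price changes. Our prices depend on utilization, and this feedback is responsible for both sides of the dichotomy.

\subsection{Stability and the Geometry of Demand}
A threshold algorithm is a form of mirror descent on prices. Vansover-Hager et al.\ \cite{vssk} show that mirror descent can amplify a perturbation exponentially in the number of steps. Here the amplification is bounded in terms of $d$, we identify the request directions that permit it, and we turn it into regret against arbitrary learners.

Demand types come from \cite{bk}, and polytopes with edges parallel to roots are central to the theory of Coxeter matroids \cite{bgw}. In greedy matching, deleting one vertex changes the outcome along a single alternating path \cite{kvv}. Lemma~\ref{lem:shadow} plays a similar role when errors enter at every step. Its potential is in the spirit of the bounds on the total load of node sets used in adversarial load balancing \cite{akk}.

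\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}

An item of density $v$ is admitted exactly when $z\le\Phi_\alpha(v)$. Here $\Phi_\alpha(v)=\min\{1-w,\,T+(T/\alpha)\ln(v/L)\}$ for $v<U$, and $\Phi_\alpha(U)=1-w$. Thus $|\Phi_\alpha-\Phi_{\tilde\alpha}|\le\eta:=|1/\alpha-1/\tilde\alpha|$.

Let $\Delta_i=z_i-\tilde z_i$ be the gap between the two runs. If only the first run admits item $i$, then $z_{i-1}\le\Phi_{\tilde\alpha}(v)+\eta<\tilde z_{i-1}+\eta$. This and the symmetric statement give $|\Delta_i|\le\eta+w$ for all $i$.

Let $\tilde p_i=\Psi_{\tilde\alpha}(\tilde z_{i-1})$ if $\tilde z_{i-1}\le1-w$, and $\tilde p_i=U$ otherwise. This sequence is nondecreasing in $[0,U]$. An item admitted only by the first run has density at most $\tilde p_i$. An item admitted only by the second has density at least $\tilde p_i$. Summing by parts,
\[
R(\cI,\alpha)-R(\cI,\tilde\alpha)\le\sum_i\tilde p_i(\Delta_i-\Delta_{i-1})
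=\tilde p_n\Delta_n-\sum_{i<n}(\tilde p_{i+1}-\tilde p_i)\Delta_i\le2U(\eta+w).
\]
Exchanging the runs finishes the proof. \qed

\section{Proofs of Proposition~\ref{prop:cr} and Theorem~\ref{thm:stab}}\label{app:stab}

\subsection{Proof of Proposition~\ref{prop:cr}}
Let $a_i^*$ be the offline choices. The best-response rule gives $v_i(a_i^*)\le v_i(a_i)+\ip{p_i}{a_i^*}$. Prices never fall, so
\[
\opt\le\alg+\|p_n\|_1\le\alg+(1+o(1))\sum_j\Psi_j(z_{n,j}).
\]
The hypothesis gives $\Psi_j(z+x)-\Psi_j(z)\le(e^{Cx}-1)(L+\Psi_j(z))$. Summing over the steps of the run,
\[
\sum_j\Psi_j(z_{n,j})\le(C+o(1))\sum_i\bigl(L\|a_i\|_1+\ip{p_i}{a_i}\bigr)\le(2C+o(1))\,\alg. \tag*{\qed}
\]

\subsection{Two Lemmas}
If $a$ and $\tilde a$ are best responses at $p$ and $\tilde p$, adding their optimality inequalities gives the law of demand,
\begin{equation}\label{eq:law}
\ip{a-\tilde a}{p-\tilde p}\le0.
\end{equation}
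Root requests satisfy more. Call $s\in\{0,\pm1\}^d$ a \emph{leading pattern} of $g\in\mathbb R^d$ if there is $\lambda\ge0$ such that $s_jg_j>\lambda$ whenever $s_j\ne0$, and $|g_j|<\lambda$ whenever $s_j=0$.

\begin{lemma}\label{lem:exchange}
Let $a,\tilde a$ be best responses of a root request at $p,\tilde p$. If $s$ is a leading pattern of $g=p-\tilde p$, then $\ip s{a-\tilde a}\le0$.
\end{lemma}

\begin{proof}
We first reduce to general position. Replace $p$ by $p-\epsilon s$ and $\tilde p$ by $\tilde p+\epsilon s$, for small $\epsilon>0$. The pattern $s$ stays leading. By \eqref{eq:law}, any new best responses $a',\tilde a'$ satisfy $\ip s{a'}\ge\ip sa$ and $\ip s{\tilde a'}\le\ip s{\tilde a}$, so it suffices to treat them. A further small perturbation of the prices only shrinks the sets of best responses. We may therefore assume that no two bundles are tied at either endpoint. We may also assume that the segment from $\tilde p$ to $p$ avoids all prices at which three non-collinear bundles are tied, since these lie in finitely many affine subspaces of codimension two.

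Along the segment the best response now changes finitely often, each time to an adjacent bundle. By \eqref{eq:law}, $a-\tilde a$ is a nonnegative combination of roots $u$ with $\ip ug\le0$.

Suppose a root $u$ has $\ip us>0$. One of its nonzero coordinates agrees with $s$, and contributes more than $\lambda$ to $\ip ug$. The other, if there is one, either agrees with $s$ or lies outside the support of $s$, and contributes more than $-\lambda$. Hence $\ip ug>0$. So every root in the combination has $\ip us\le0$.
\end{proof}

\begin{lemma}\label{lem:shadow}
Let $\Psi_1,\dots,\Psi_d$ be convex on $[0,1]$ with slopes in $[\sigma,S]$, and let $\eta>0$. Let $(z_i)$ and $(\tilde z_i)$ be coordinatewise nondecreasing sequences in $[0,1]^d$ starting at $0$. Put $\Delta_i=z_i-\tilde z_i$ and $q_{i,j}=\Psi_j(z_{i,j})-\Psi_j(\tilde z_{i,j})$. Let $g_i$ be vectors with $\|g_i-q_i\|_\infty\le\eta$.
\begin{enumerate}
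\item[(i)] If $\ip{g_i}{\Delta_i-\Delta_{i-1}}\le0$ for all $i$, then $\|\Delta_i\|_2^2\le4d\kappa^d\eta/\sigma$ for all $i$.
\item[(ii)] If $\ip s{\Delta_i-\Delta_{i-1}}\le0$ for all $i$ and every leading pattern $s$ of $g_i$, then $\|\Delta_i\|_1\le6d^2\kappa\eta/\sigma$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_{i,j}$ be the secant slope of $\Psi_j$ between $z_{i,j}$ and $\tilde z_{i,j}$. When the two points coincide, use the right derivative, or $S$ at the point $1$. Then $q_{i,j}=h_{i,j}\Delta_{i,j}$. By convexity, $h_{i,j}\in[\sigma,S]$ is nondecreasing in $i$.

(i) Let $F_i=\sum_jh_{i,j}\Delta_{i,j}^2$ and $u_i=\Delta_i-\Delta_{i-1}$. Expanding $(\Delta_{i,j}-u_{i,j})^2$ gives
\[
F_i\le\sum_jh_{i,j}\Delta_{i-1,j}^2+2\ip{u_i}{q_i}
\le\Bigl(\prod_j\frac{h_{i,j}}{h_{i-1,j}}\Bigr)F_{i-1}+2\eta\|u_i\|_1 .
\]
The factors in parentheses are at least $1$, and their product over all $i$ is at most $\kappa^d$. Also $\sum_i\|u_i\|_1\le2d$. Hence $\sigma\|\Delta_i\|_2^2\le F_i\le4d\kappa^d\eta$.

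(ii) Let $m_{i,j}=\sigma/h_{i,j}\in[1/\kappa,1]$, which is nonincreasing in $i$. Write $m_i(s)=\sum_j|s_j|m_{i,j}$. Put $b=2\kappa\eta/\sigma$ and $f(x)=bx(2d-x)$. On $[0,d]$ the function $f$ is $2bd$-Lipschitz and takes values in $[0,bd^2]$. Define the potential
\[
G_i=\max_{s\in\{0,\pm1\}^d}\ \bigl[\ip s{\Delta_i}-f(m_i(s))\bigr],\qquad\text{so that } G_0=0.
\]
Let $s$ attain $G_i$, and put $x=m_i(s)$ and $\lambda=2\sigma b(d-x)\ge0$. If $s_j\ne0$, setting $s_j$ to zero does not improve the maximum, so
\[
s_j\Delta_{i,j}\ge f(x)-f(x-m_{i,j})=b\,m_{i,j}\bigl(2(d-x)+m_{i,j}\bigr).
\]
Multiplying by $h_{i,j}=\sigma/m_{i,j}$ gives $s_jq_{i,j}\ge\lambda+2\eta$. If $s_j=0$, setting $s_j$ to either sign does not improve the maximum, so
\[
|\Delta_{i,j}|\le f(x+m_{i,j})-f(x)=b\,m_{i,j}\bigl(2(d-x)-m_{i,j}\bigr).
\]
This gives $|q_{i,j}|\le\lambda-2\eta$. Therefore $s$ is a leading pattern of $g_i$, and the hypothesis yields
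\[
G_i\le\ip s{\Delta_{i-1}}-f(m_i(s))\le G_{i-1}+f(m_{i-1}(s))-f(m_i(s))
\le G_{i-1}+2bd\sum_j(m_{i-1,j}-m_{i,j}).
\]
The sum telescopes, so $G_i\le2bd^2$. Taking $s$ to be the sign vector of $\Delta_i$ gives $\|\Delta_i\|_1\le G_i+bd^2\le3bd^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}
Run both algorithms on $\cI$ and let $g_i=p_i-\tilde p_i$. In both cases of the pricing rule, $|p_{i,j}-\Psi_j(z_{i,j})|\le2Sw$, and likewise for the second run. So the setting of Lemma~\ref{lem:shadow} holds with $\eta=\|\Psi-\tilde\Psi\|+4Sw$, that is, with $\eta/\sigma=\kappa\epsilon_0$. We have $\Delta_i-\Delta_{i-1}=a_i-\tilde a_i$. Thus hypothesis (i) is \eqref{eq:law}, and for root requests hypothesis (ii) is Lemma~\ref{lem:exchange}.

Optimality of $\tilde a_i$ gives $v_i(a_i)-v_i(\tilde a_i)\le\ip{\tilde p_i}{\Delta_i-\Delta_{i-1}}$. The prices $\tilde p_{i,j}$ are nondecreasing in $[0,2U]$. Summing by parts,
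\[
R(\cI,\Psi)-R(\cI,\tilde\Psi)\le\ip{\tilde p_n}{\Delta_n}-\sum_{i<n}\ip{\tilde p_{i+1}-\tilde p_i}{\Delta_i}\le4dU\max_i\|\Delta_i\|_\infty .
\]
The same holds with the runs exchanged. Substituting the two bounds of Lemma~\ref{lem:shadow} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:osc}}\label{app:osc}

No weight exceeds $1$, so $y_s\le Z:=2\ln m$. Every augmentation raises the variable of some set in the optimal cover, so the total augmentation time is at most $Z\cdot\opt$. During augmentation, $\sum_sx_s$ grows at rate at most $\phi$. Set $s$ is bought by rounding with probability at most $x_s\ln n$, and each element needs the fallback with probability at most $1/n$. The expected cost is therefore at most $(1+\phi Z\cdot\opt)\ln n+1$.

For two parameter vectors, apply Lemma~\ref{lem:shadow} with $d=m$, $z=y/Z$, $\Psi_s(z)=\mu_se^{\theta_sZz}$, and $g_i=x_i-\tilde x_i$, the difference of the weight vectors after arrival $i$. We can take $\sigma=m^{-2}$, $S=\phi Zm^{2\phi}$ and $\eta=(1+Z)m^{2\phi}\zeta$.

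If one run augments longer than the other on an element, it gives that element total weight exactly $1$, while the other run gives it at least $1$. This is hypothesis (i). It follows that
\[
\|x_i-\tilde x_i\|_\infty\le\eta+S\|\Delta_i\|_2\le m^{O(\phi m)}\sqrt\zeta\qquad\text{for all } i.
\]
Give both runs the same exponential variables. They buy the same sets unless the variable of some set $s$ lies between $x_{i,s}$ and $\tilde x_{i,s}$ for some $i$. This has probability at most $(n+1)m\ln n\cdot\max_i\|x_i-\tilde x_i\|_\infty$. Costs are at most $m$, and the bound follows. \qed

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:general}}\label{app:upper}

We use two published facts.
\begin{itemize}
\item With $N$ experts whose rewards lie, in each round, in an interval of length $D$, Hedge has regret at most $D\sqrt{M\ln N/2}$ \cite[Theorem 2.2]{cl}.
\item The convex $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$ have an $\epsilon$-net in the sup norm of size $\exp(O(\epsilon^{-1/2}))$ \cite{bron}.
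\end{itemize}
Apply the second fact to each $(\Psi_j-U)/S$. It shows that, for $\epsilon\le1$, every subset of $\cC$ contains an $\epsilon S$-net of size $\exp(O(d/\sqrt\epsilon))$.

The next lemma is the hierarchical Hedge argument of \cite{cggg}, with an additive error allowed.

\begin{lemma}\label{lem:chain}
Let $(\cA,\varrho)$ be a pseudometric space with $\epsilon$-nets of size at most $e^{H/\epsilon}$ for all $\epsilon\le1$, where $H\ge1$. Suppose the rewards $r_t:\cA\to[0,1]$ satisfy $|r_t(A)-r_t(A')|\le\varrho(A,A')+\beta$. Then a proper learner has regret $O(\sqrt{HM}+\beta M)$.
\end{lemma}

\begin{proof}
Truncate $\varrho$ at $1$. Let $K\ge0$ be the least integer with $2^{-K}\le\max\{\beta,1/M\}$. Take $2^{-k}$-nets $N_k$ for $0\le k\le K$, with $N_0$ a single point. Attach each point of $N_{k+1}$ to a point of $N_k$ within distance $2^{-k}$, and discard nodes with no descendant at level $K$.

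Each internal node runs Hedge over its children. A child's reward is the expected reward of the distribution on leaves that its subtree proposes. The learner samples from the distribution at the top node.

The leaves below a node of level $k<K$ are within $2\cdot2^{-k}$ of it. Their rewards thus lie in an interval of length $4\cdot2^{-k}+\beta\le5\cdot2^{-k}$, and the node has regret at most $5\cdot2^{-k/2}\sqrt{HM}$. Summing along the path to any leaf gives $O(\sqrt{HM})$. Replacing a member of $\cA$ by its nearest leaf loses at most $(2^{-K}+\beta)M\le2\beta M+1$.
\end{proof}

For Theorem~\ref{thm:upper}, divide rewards by $dU$. By Theorem~\ref{thm:stab} we may take $\varrho=24d^2\kappa^2\|\Psi-\tilde\Psi\|/S$ and $\beta=96d^2\kappa^2w$. The nets have logarithmic size $O(d^2\kappa/\sqrt\epsilon)$, so $H=O(d^2\kappa)$.

For Theorem~\ref{thm:general}(a) and (b), take $\varrho=B\sqrt{\|\Psi-\tilde\Psi\|/S}$ and $\beta=2B\sqrt w$. An $\epsilon$-net for $\varrho$ is an $S\epsilon^2/B^2$-net in the sup norm. In (a) this gives $H=O(dB)$. In (b) it needs at most $(2B^2/\epsilon^2)^k$ points, so $H=O(kd\log(2\kappa))$.

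For (c), divide rewards by $U$. Theorem~\ref{thm:warm} gives $\varrho=2|1/\alpha-1/\tilde\alpha|$, $\beta=2w$ and $H=O(\log(2+1/\alpha_{\min}))$.

For (d), use the reward $1-\mathbb E[\text{cost}]/m$. Theorem~\ref{thm:osc} gives $\varrho=n^2m^{O(\phi m)}\sqrt\zeta$ and $\beta=0$. There are $2m$ parameters, so $H=O(m(\phi m\log m+\log n))$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Scale values so that $L=1$ and $U=\gamma$. Let $Q$ be the interval on which $1\le\Psi^0\le2$. A \emph{load} is a knapsack item of density $U$ and weight at most $w$. Every threshold algorithm accepts a load on a resource whose utilization is at most $1-w$.

We measure decisions against a uniform reference price $P$. The \emph{waste} of a decision is the largest surplus available at prices $P\mathbf 1$, minus the surplus of the chosen bundle at those prices. For $P\le U$, accepting a load has no waste.

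\subsection{An Amplifier from Any Non-root Direction}

\begin{lemma}\label{lem:amp}
Fix a non-root problem and a sufficiently large $\gamma$. There are constants $P\in[3,U/2]$, $\lambda>1$ and $\tau,D_*,c_1\in(0,1)$ with the following property. Let $d\ge1/c_1$, $w\le\tau$, $y\in Q$ and $\lambda^{-c_1d}\le D_0\le D_*$. Start two runs of the algorithm for $\Psi^0$, called $+$ and $-$, from utilizations $(y+D_0)e_1$ and $ye_1$. Then there is a finite sequence of legal requests, ending at utilizations $z^+$ and $z^-$, such that:
\begin{enumerate}
\item[(1)] all best responses are unique, and all utilizations stay at most $1-\tau$;
\item[(2)] every request that involves a resource with utilization in $Q$ is a load;
\item[(3)] the total waste of each run is at most $\frac P4\|z^+-z^-\|_1-c_1d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The template.} Choose a template, on $r$ resources, with adjacent bundles $a,\tilde a$ such that $u=a-\tilde a$ is not parallel to a root. Passing to a copy, assume that all bundle entries are at most $1$, that the adjacency occurs at price $0$, and that $|v(x)|\le\|x\|_1$ for every bundle $x$. The bundles not tied at price $0$ remain worse at nearby prices, and surplus is affine along the tied segment. So there is $\rho\in(0,1]$ such that, for $\|p\|_\infty\le\rho$,
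\begin{equation}\label{eq:local}
\text{the unique best response is $a$ if $\ip up<0$, and $\tilde a$ if $\ip up>0$.}
\end{equation}
Order the coordinates so that $|u_1|$ is the smallest nonzero absolute value of an entry. Put
\[
\omega_j=u_j/u_1,\qquad\Lambda_1=\sum_{j\ge2}|\omega_j|,\qquad\Lambda_2=\sum_{j\ge2}\omega_j^2 .
\]
Each nonzero $|\omega_j|$ is at least $1$. Since $u$ is not parallel to a root, $\Lambda_1>1$ and $\Lambda_2>1$. Fix
\[
\beta_0\in(\Lambda_2^{-1/2},1),\qquad\lambda=\beta_0^2\Lambda_2,\qquad
K>\frac{4\Lambda_1\Lambda_2^{3/2}}{1-\beta_0},\qquad P=4K-1,\qquad A=\frac{r\sqrt{\Lambda_2}}{|u_1|}.
\]
We require $\gamma\ge2(P+2)r/x_{\min}$, where $x_{\min}$ is the smallest positive entry of a bundle of the template.

\textbf{Two levels.} The \emph{low level} is the utilization at which $\Psi^0=3$, and the \emph{high level} is the one at which $\Psi^0=P$. Since $(\Psi^0)'=\alpha_0(1+\Psi^0)$, the slopes there are $h=4\alpha_0$ and $Kh$. Choose $\tau$ so small that the windows of radius $\tau$ around the two levels are disjoint from each other and from $Q$, and lie below $1-\tau$. Require also that, in each window, the price is within $\rho$ of its central value and the slope is within a factor $2$ of its central value.

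The \emph{gap} $\Delta_j$ of a resource is its utilization in run $+$ minus its utilization in run $-$. To \emph{lift} a resource to a level, we send loads until the smaller of its two utilizations equals that level. This preserves the gap. A \emph{fresh} resource is one not used before. For now, assume that each resource stays in its window in both runs until it is lifted again. We verify this at the end.

\textbf{Transfers.} Place coordinate $1$ of the template on a \emph{source} resource with gap $X\ne0$, and the other coordinates on \emph{partner} resources. All of these are in windows. Let $p^\pm$ be the current prices of the two runs on these resources, and let $\theta=(p^++p^-)/2$.

A \emph{split} of scale $\epsilon\le w$ is the copy with bundles $\epsilon x$ and values $\epsilon(v(x)+\ip\theta x)$. Since $\theta_j\in[2,P+1]$, these values lie between $\epsilon\|x\|_1$ and $\epsilon(P+2)\|x\|_1$. So the split is legal by the choice of $\gamma$. Run $\pm$ responds to it as the template does at prices $\pm(p^+-p^-)/2$, and \eqref{eq:local} applies.

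Index the gaps by template coordinates, and write $p_j^+-p_j^-=h_j\Delta_j$ with secant slopes $h_j$. Suppose the source dominates:
\begin{equation}\label{eq:dom}
h_1|\Delta_1|>\sum_{j\ge2}|\omega_j|\,h_j|\Delta_j| .
\end{equation}
Then $\ip u{p^+-p^-}$ has the sign of $u_1\Delta_1$. By \eqref{eq:local}, one run takes $\epsilon a$ and the other takes $\epsilon\tilde a$, and the gaps change by $-\epsilon\operatorname{sign}(u_1\Delta_1)\,u$.

A \emph{transfer of fraction} $\beta\in(0,1)$ is a sequence of splits of total scale $\beta|X|/|u_1|$, with $\theta$ recomputed each time. If \eqref{eq:dom} holds throughout, the transfer reduces the source's gap to $(1-\beta)X$ and adds $-\beta\omega_jX$ to the gap of partner $j$.

\textbf{Amplifying stages.} A stage starts with an \emph{input} resource at the high level with gap $D>0$. It uses one fraction $\beta\in[\Lambda_2^{-1/2},\beta_0]$ for all its transfers.
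\begin{enumerate}
\item Lift fresh resources $Y_2,\dots,Y_r$ and a fresh \emph{output} resource to the low level. Transfer from the input to the partners $Y_2,\dots,Y_r$. Now $Y_j$ has gap $-\beta\omega_jD$.
\item For each $j\ge2$ with $\omega_j\ne0$, lift $Y_j$ to the high level and transfer from it. Place coordinate $j$ on the output, and the remaining coordinates on fresh resources lifted to the low level. The output gains $\beta^2\omega_j^2D$.
\item Lift the output to the high level.
\end{enumerate}
During these transfers, the source has slope at least $Kh/2$ and absolute gap at least $(1-\beta_0)D/\sqrt{\Lambda_2}$. Each partner has slope at most $2h$ and absolute gap at most $\Lambda_2D$. So \eqref{eq:dom} holds by the choice of $K$.

The output has gap $\beta^2\Lambda_2D$, so the gain of a stage can be any number in $[1,\lambda]$. The input keeps a gap of at least $(1-\beta_0)D$. The stage uses at most $r^2$ fresh resources, and its splits have total scale at most $AD$.

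A best response to a split at prices $p$ has waste at most $\epsilon r\|p-P\mathbf 1\|_\infty$, where the norm is over the $r$ resources involved. This norm is at most $P$. So each run wastes at most $rPAD$ in the stage.

\textbf{Spreading.} The waste of a stage is of the same order as the gap it creates. To obtain (3), we enlarge the gaps further while all the prices involved stay close to $P$.

Take a \emph{cluster} of resources at the high level. In one \emph{spreading round}, each current member with nonzero gap $X$ makes a transfer of fraction $\beta_1=1/(4\Lambda_2+2)$ to fresh partners lifted to the high level. These partners join the cluster. Condition \eqref{eq:dom} holds because
\[
(Kh/2)(1-\beta_1)|X|>2Kh\,\Lambda_2\beta_1|X| .
\]
The round multiplies the cluster's total absolute gap by $1+\beta_1(\Lambda_1-1)>1$, and its size by at most $r$. Fix a number $\nu$ of rounds, depending only on the template, that multiplies the total absolute gap by at least $(8rA+8)/(1-\beta_0)$.

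\textbf{The sequence.} Let $J=\lfloor(d-1)/(2r^2+r^\nu)\rfloor$. Lift resource $1$ to the high level. Perform $2J$ stages, each taking the previous output as its input. The first $J$ have gain $(D_*/D_0)^{1/J}$, which lies in $[1,\lambda]$ provided $J\ge c_1d$. The last $J$ have gain $1$. Finally, start a separate cluster from the input of each of the last $J$ stages, and spread it for $\nu$ rounds. This uses at most $d$ resources and gives
\[
\|z^+-z^-\|_1\ge J(8rA+8)D_* .
\]

It remains to choose $D_*$. In the following bounds, the constants depend only on the template and $\gamma$. All gaps are $O(D_*)$. Each resource takes part in $O(1)$ transfers, each of total scale $O(D_*)$. So a lifted resource stays within $O(D_*)$ of its level until its next lift. For small $D_*$ it stays in its window, as assumed, and (1) and (2) follow.

The spreading splits of one cluster have total scale $O(D_*)$ and occur at prices $P\pm O(D_*)$. Their waste is $O(D_*^2)$, which is at most $PD_*$ for small $D_*$. Each run therefore wastes at most
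\[
2J\,rPAD_*+JPD_*\le\tfrac P4\|z^+-z^-\|_1-JPD_* .
\]
Choose $c_1$ so that $\min\{J,JPD_*\}\ge c_1d$ whenever $d\ge1/c_1$. This proves (3).
\end{proof}

\subsection{From a Gap to Regret}

An instance consists of a \emph{prefix} and a \emph{suffix}. The prefix first loads resource $1$ to a point $y\in Q$. It then offers \emph{query} items on that resource, with total weight $D_0$ and density in $[1,2]$. It ends with the sequence of Lemma~\ref{lem:amp}.

We will choose a benchmark algorithm that either accepts all query items and then follows run $+$, or rejects them all and then follows run $-$. Let $z\in\{z^+,z^-\}$ be its utilization after the prefix. The suffix offers loads of total weight $1-w-z_j$ on each resource $j$. The benchmark accepts all of them.

Let $V$ be the sum, over the requests of the prefix, of the largest surplus at prices $P\mathbf 1$. Put
\[
W=V+P\|z\|_1+U\sum_j(1-z_j).
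\]
The query wastes at most $PD_*$. By Lemma~\ref{lem:amp}(3), the benchmark earns at least
\begin{equation}\label{eq:bench}
W-\tfrac P4\|z^+-z^-\|_1+c_1d-PD_*-dUw .
\end{equation}

Now take any feasible algorithm, and let $x$ be its utilization after the prefix. It earns at most $V+P\|x\|_1$ on the prefix, and at most $U\sum_j\min\{1-x_j,1-z_j\}$ on the suffix. Since $U\ge2P$, its total is at most
\begin{equation}\label{eq:learner}
W+\sum_j\bigl[P(x_j-z_j)-U(x_j-z_j)_+\bigr]\le W-P\|x-z\|_1 .
\end{equation}

Call a round \emph{blind} if $z$ is uniform on $\{z^+,z^-\}$ given the earlier instances and the current prefix. In a blind round, the triangle inequality gives $\mathbb E\|x-z\|_1\ge\frac12\|z^+-z^-\|_1$. Suppose that, conditional on its prefix, each round is blind with probability at least $1/2$. By \eqref{eq:bench} and \eqref{eq:learner}, the benchmark's expected advantage in each round is then at least
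\[
c_1d-PD_*-dUw\ \ge\ c\,dU,
\]
provided $c$ is small, $d\ge1/c$ and $w\le c$. We also take $c\le\min\{c_1,\tau,D_*\}$. It remains to construct random benchmarks that make the rounds blind.

\subsection{Proof of Part (a)}

Let $y$ be the midpoint of $Q$, and use a single query item of weight $D_0=w$. For small $c$ we have $w\ge2^{-cd}\ge\lambda^{-c_1d}$, so Lemma~\ref{lem:amp} applies.

Its two runs make finitely many decisions, and all are strict. Hence there is an open interval $I\ni\alpha_0$ such that every $E_\alpha$ with $\alpha\in I$ makes the same decisions as $\Psi^0$ from each of the two starting states. Shrink $I$ so that $E_\alpha\in\cN_\xi$ and $E_\alpha(y)\in[1,2]$ for all $\alpha\in I$.

Draw $\alpha$ uniformly from $I$, and let $E_\alpha$ be the benchmark. Divide $I$ into $2^{t-1}$ equal parts, and let $\alpha_t$ be the midpoint of the part containing $\alpha$. In round $t$ the query item has density $E_{\alpha_t}(y)$. The value $E_\alpha(y)$ is strictly decreasing in $\alpha$, so almost surely the benchmark accepts exactly when $\alpha>\alpha_t$.

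This event is determined by the $t$-th binary digit of the position of $\alpha$ in $I$. The earlier instances and the current prefix depend only on the earlier digits. So every round is blind, and averaging over $\alpha$ gives a fixed sequence with regret at least $c\,dUM$. \qed

\subsection{Proof of Part (b)}

Fix a $C^2$ function $\chi$ supported in $(-1/2,1/2)$, with $\chi(0)>0$ and $|\chi''|\le1$. Let $N=\max\{2M,N_0\}$ for a large constant $N_0$. Divide $Q$ into $N$ cells of length $\ell$, with midpoints $y_1,\dots,y_N$. For $b\in\{\pm1\}^N$ define
\[
\Psi^b(z)=\Psi^0(z)-\ell^2\sum_{k=1}^Nb_k\,\chi\bigl((z-y_k)/\ell\bigr).
\]
Since $(\Psi^0)''\ge\alpha_0^2\ge1$, this function is convex. It agrees with $\Psi^0$ outside $Q$, and its slope differs from that of $\Psi^0$ by $O(\ell)$. So $\Psi^b\in\cN_\xi$ for large $N_0$. Put $\delta=\chi(0)\ell^2/S$ and $D_0=\max\{w,\delta\}$. For large $N_0$ we have $D_0\le D_*$.

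Under either hypothesis of (b), $D_0\ge c_2\,2^{-2cd}$ for a constant $c_2>0$ that does not depend on $c$. Hence $D_0\ge\lambda^{-c_1d}$ when $c$ is small and $d\ge1/c$, and Lemma~\ref{lem:amp} applies.

The distribution $\mathcal D_b$ draws $k\in[N]$ uniformly and uses $y=y_k$, with query density $\Psi^0(y_k)$. If $w\ge\delta$, the query is one item of weight $w$. Otherwise it consists of items of weight at most $w$ and total weight $\delta$. The benchmark is $\Psi^b$.

If $b_k=-1$, its price at $y_k$ exceeds the query density, so it rejects all query items. If $b_k=+1$, its price is below that density on $[y_k,y_k+\delta)$, so it accepts them all. By Lemma~\ref{lem:amp}(2), it then follows the corresponding run of $\Psi^0$.

The prefix depends only on $k$, and the whole instance depends only on $(k,b_k)$. Draw $b$ uniformly. A round is blind whenever its index has not appeared before. Given that index, this has probability at least $1-M/N\ge1/2$. Averaging over $b$ gives a distribution $\mathcal D_b$ with expected regret at least $c\,dUM$. \qed

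\end{document}
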